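\documentclass[12pt]{article}

\usepackage[inner=32mm,outer=31mm,tmargin=30mm,bmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pz}{\pi_Z}
\newcommand{\pt}{\pi_{\wt Z}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of the stability\\ of doubly-intractable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Habeck, Rudolf and Sprungk estimated how far a doubly-intractable distribution moves, in total variation and in $1$-Wasserstein distance, when its normalizing function is perturbed. We derive their results from a one-line identity for centered test functions, in which no normalizing constant occurs. The argument also gives the optimal constant in their local Wasserstein estimate. Their global Wasserstein estimate is false as printed, because two moments are minimized over separate base points. We give a counterexample and prove the version with a common base point, which is the one the original argument supports. As a complement, an explicit coupling removes the need for duality and covers every $p$-Wasserstein distance.
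\end{abstract}

\noindent{\bf Classification.} Primary: 60B10; Secondary: 62F15, 49Q22.

\section{Introduction}

Let $\mu$ be a $\sigma$-finite Borel measure on a complete separable metric space $(\Theta,d)$, and fix a measurable $\Phi\colon\Theta\to\mathbb{R}$. To a measurable $Z\colon\Theta\to(0,\infty)$ we associate the probability measure
\begin{equation}\label{eq:def}
\pz(\dint\theta):=\frac{\exp(-\Phi(\theta))}{C_Z\,Z(\theta)}\,\mu(\dint\theta),
\qquad
C_Z:=\int_\Theta\frac{\exp(-\Phi)}{Z}\,\dint\mu,
\end{equation}
whenever $0<C_Z<\infty$. Throughout, $Z$ and $\wt Z$ are arbitrary functions of this kind, and the problem is to compare $\pz$ with $\pt$.

In Bayesian statistics $\pz$ is a posterior distribution and $Z$ is, for instance, the partition function of a Gibbs model with unknown temperature. Typically neither $Z$ nor $C_Z$ can be computed, so one works with a surrogate $\wt Z$. See \cite{HR26} for a recent algorithm of this type.

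For a probability measure $\nu$ write $\E_\nu(f):=\int_\Theta f\,\dint\nu$, and let $\Vert\cdot\Vert_{\nu,p}$ be the norm of $L^p(\nu)$. The error of the surrogate is described by
\[
w:=Z/\wt Z,\qquad \Delta_p:=\Vert w-1\Vert_{\pz,p},
\]
and the spread of $\nu$ by
\[
|\nu|^{(p)}_{\theta_0}:=\Vert d(\theta_0,\cdot)\Vert_{\nu,p},
\qquad
|\nu|^{(p)}:=\inf_{\theta_0\in\Theta}|\nu|^{(p)}_{\theta_0}.
\]
Infinite values are allowed, with $0\cdot\infty=0$. With $W$ denoting the $1$-Wasserstein distance, the main results of Habeck, Rudolf and Sprungk \cite[Theorems~2.1 and~2.8]{HRS20} assert that
\begin{align}
\Vert\pz-\pt\Vert_{\rm tv}&\le 2\Delta_1,\label{eq:old-tv}\\
W(\pz,\pt)&\le \Delta_1|\pt|^{(1)}+\Delta_2|\pz|^{(2)}
\le\Delta_2\bigl(|\pt|^{(1)}+|\pz|^{(2)}\bigr),\label{eq:old-global}\\
W(\pz,\pt)&\le \frac{2}{\varepsilon}\,\Delta_2\,|\pz|^{(2)}
\qquad\text{if }\Delta_2\le1-\varepsilon,\ \varepsilon\in(0,1).\label{eq:old-local}
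\end{align}

One of these statements has to be corrected. The argument in \cite{HRS20} bounds $W$ by a sum of two terms with the same base point $\theta_0$, and then minimizes each term separately. That last step is not valid, and Section~\ref{sec:example} shows that both upper bounds in \eqref{eq:old-global} can fail. What the argument establishes is \eqref{eq:old-global} with both moments taken about a common, arbitrary $\theta_0$. We prove this version, together with \eqref{eq:old-tv} and \eqref{eq:old-local}, under no additional assumption. In \eqref{eq:old-local} we replace $2/\varepsilon$ by the optimal constant $1/\sqrt{\varepsilon(2-\varepsilon)}$.

The proof has one idea. Both distances are suprema over test functions to which a constant may be added for free. We choose that constant so that the test function has mean zero under $\pt$. A mean of zero does not depend on how the measure is normalized, so $C_Z$ and $C_{\wt Z}$ never have to be compared.

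We now relate this to earlier work. The customary proof of posterior stability splits the difference of the densities into a likelihood term and a normalization term, and estimates the difference of the normalizing constants separately. This scheme appears in Stuart \cite{St10} and Sprungk \cite{Sp20}, and it is the one followed in \cite{HRS20}. Later instances are \cite[Section~3.2]{GHHH23}, \cite[Proposition~3.5]{CL25} and \cite[Appendix~A.6]{LHW26}. The devices we use instead are classical in other settings. Centering at the target mean is the standard way to analyze self-normalized importance sampling, see Geweke \cite{Ge89}. Our local estimate is a variant of the Cauchy--Schwarz argument behind the Hammersley--Chapman--Robbins inequality \cite{CR51}. The coupling in Section~\ref{sec:coupling} is built from the swap move of parallel tempering \cite{Gey91}. The contribution here is their use to shorten, sharpen and correct the results of \cite{HRS20}.

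Section~\ref{sec:results} contains the proofs. The main argument is complete at the end of Section~\ref{sec:wass}, and Section~\ref{sec:coupling} is an independent complement. In Section~\ref{sec:example} a two-point model provides the counterexample and shows that the estimates are sharp.

\section{Stability results}\label{sec:results}

Call a bounded measurable $f\colon\Theta\to\mathbb{R}$ \emph{centered} if $\E_{\pt}(f)=0$. By \eqref{eq:def} the measure $w\,\pz$ is a constant multiple of $\pt$, so a centered $f$ also has $\E_{\pz}(wf)=0$. Hence
\begin{equation}\label{eq:key}
\boxed{\ \E_{\pz}(f)-\E_{\pt}(f)=\E_{\pz}(f)=\E_{\pz}\bigl((1-w)f\bigr)
\quad\text{for centered }f.\ }
\end{equation}
The three estimates are three ways of bounding the right-hand side.

\subsection{Total variation distance}

As in \cite{HRS20}, $\Vert\nu_1-\nu_2\Vert_{\rm tv}$ is the supremum of $|\E_{\nu_1}(f)-\E_{\nu_2}(f)|$ over measurable $f$ with $|f|\le1$.

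\begin{theorem}\label{thm:tv}
We have $\Vert\pz-\pt\Vert_{\rm tv}\le2\Delta_1$.
\end{theorem}

\begin{proof}
If $|f|\le1$, then $f-\E_{\pt}(f)$ is centered, is bounded by $2$ in absolute value, and has the same difference of means as $f$. Apply \eqref{eq:key} to it.
\end{proof}

\subsection{Wasserstein distance}\label{sec:wass}

For $1\le p<\infty$ let $W_p(\nu_1,\nu_2)$ be the infimum of $\Vert d\Vert_{\eta,p}$ over all couplings $\eta$ of $\nu_1$ and $\nu_2$, and put $W:=W_1$. The only result we quote is the Kantorovich--Rubinstein theorem \cite[Theorem~1.14]{Vi03}, on which \cite{HRS20} relies too. For Borel probability measures $\nu_1,\nu_2$ on $\Theta$ it states that
\[
W(\nu_1,\nu_2)=\sup\bigl\{|\E_{\nu_1}(f)-\E_{\nu_2}(f)| \,:\, f\text{ bounded and $1$-Lipschitz}\bigr\}.
\]

\begin{theorem}\label{thm:wass}
For every $\theta_0\in\Theta$,
\begin{equation}\label{eq:global}
W(\pz,\pt)\le\Delta_1|\pt|^{(1)}_{\theta_0}+\Delta_2|\pz|^{(2)}_{\theta_0}
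\le\Delta_2\bigl(|\pt|^{(1)}_{\theta_0}+|\pz|^{(2)}_{\theta_0}\bigr).
\end{equation}
If $\Delta_2<1$, then also
\begin{equation}\label{eq:local}
W(\pz,\pt)\le\frac{\Delta_2}{\sqrt{1-\Delta_2^2}}\;|\pz|^{(2)}.
\end{equation}
\end{theorem}

\begin{proof}
By duality it suffices to bound $m:=|\E_{\pz}(f)|$ for a centered $1$-Lipschitz $f$. Since $|f(\theta_0)|=|\E_{\pt}(f(\theta_0)-f)|\le|\pt|^{(1)}_{\theta_0}$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:weighted}
m\le\E_{\pz}\Bigl(|w-1|\,\bigl(|\pt|^{(1)}_{\theta_0}+d(\theta_0,\cdot)\bigr)\Bigr),
\end{equation}
and \eqref{eq:global} follows by the Cauchy--Schwarz inequality. Applying that inequality directly to \eqref{eq:key} gives instead
\[
m^2\le\Delta_2^2\,\E_{\pz}(f^2)=\Delta_2^2\,\bigl(m^2+\Var_{\pz}(f)\bigr).
\]
Here $\Var_{\pz}(f)^{1/2}\le\Vert f-f(\theta_0)\Vert_{\pz,2}\le|\pz|^{(2)}_{\theta_0}$ for every $\theta_0$. Solving for $m$ yields \eqref{eq:local}.
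\end{proof}

If $\Delta_2\le1-\varepsilon$, then $\sqrt{1-\Delta_2^2}\ge\sqrt{\varepsilon(2-\varepsilon)}\ge\varepsilon$. Thus \eqref{eq:local} contains \eqref{eq:old-local}, with the improved constant announced above.

\begin{remark}
For a bounded $f$ that is not centered, the counterpart of \eqref{eq:key} is
\[
\E_{\pz}(f)-\E_{\pt}(f)=\E_{\pz}\bigl((1-w)f\bigr)+\frac{C_{\wt Z}-C_Z}{C_Z}\,\E_{\pt}(f).
\]
This is the decomposition behind the proofs in \cite{HRS20}, where Lipschitz test functions are normalized by $f(\theta_0)=0$. Centering deletes the last term. With it go the pointwise splitting of the densities and the estimate of $|C_Z-C_{\wt Z}|$, that is, inequalities (5) and (6) of \cite{HRS20}. Moreover, the local estimate no longer passes through the global one, and needs no comparison between the moments of $\pz$ and $\pt$.
\end{remark}

\begin{remark}\label{rem:random}
In the randomized setting of \cite[Section~2.3]{HRS20}, Theorem~\ref{thm:tv} and \eqref{eq:weighted} hold for each realization of $\wt Z$. Let $\E$ denote the expectation over $\wt Z$. Tonelli's theorem gives
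\begin{align*}
\E\Vert\pz-\pt\Vert_{\rm tv}&\le2\int_\Theta\E|w(\theta)-1|\;\pz(\dint\theta),\\
\E\, W(\pz,\pt)&\le\int_\Theta\E|w(\theta)-1|\,\bigl(R+d(\theta_0,\theta)\bigr)\,\pz(\dint\theta),
\end{align*}
the latter provided that $|\pt|^{(1)}_{\theta_0}\le R$ almost surely. This hypothesis should replace the condition $|\pt|^{(1)}\le R$ in \cite[Theorem~2.13(i)]{HRS20}, see Section~\ref{sec:counter}.
\end{remark}

\subsection{An explicit coupling}\label{sec:coupling}

The reliance on duality is the reason why \cite{HRS20} treats only $p=1$, see Remark~2.7 there. The following construction uses no duality.

\begin{theorem}\label{thm:coupling}
There is a coupling $\eta$ of $\pz$ and $\pt$ such that
\[
\int k\,\dint\eta\le\iint k(x,y)\,|w(x)-1|\;\pz(\dint x)\,\pt(\dint y)
\]
for every symmetric measurable $k\colon\Theta^2\to[0,\infty)$ that vanishes on the diagonal.
\end{theorem}

\begin{proof}
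Put $\lambda:=(\pz\otimes\pz)/\E_{\pz}(w)$. The independent coupling $\pz\otimes\pt$ has $\lambda$-density
\[
w(y)=\min\{w(x),w(y)\}+(w(y)-w(x))_+ .
\]
The first summand defines a symmetric measure, whose two marginals therefore agree. Moving this part to the diagonal by $(x,y)\mapsto(x,x)$ changes neither marginal. The result is a coupling $\eta$ with
\begin{align}
\int k\,\dint\eta&=\int k(x,y)\,(w(y)-w(x))_+\,\dint\lambda\label{eq:cost}\\
&\le\int k(x,y)\,\bigl[(1-w(x))_+\,w(y)+(w(y)-1)_+\,w(x)\bigr]\,\dint\lambda,\notag
\end{align}
because $b-a=(1-a)b+(b-1)a$. As $k$ and $\lambda$ are symmetric, we may exchange $x$ and $y$ in the second term. The bracket then becomes $|w(x)-1|\,w(y)$.
\end{proof}

\begin{corollary}\label{cor:wp}
For all $1\le p<\infty$ and $\theta_0\in\Theta$,
\[
W_p(\pz,\pt)\le\Delta_1^{1/p}\,|\pt|^{(p)}_{\theta_0}+\Delta_2^{1/p}\,|\pz|^{(2p)}_{\theta_0}.
\]
\end{corollary}

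\begin{proof}
Take $k=d^p$. By $d(x,y)\le d(\theta_0,y)+d(\theta_0,x)$ and Minkowski's inequality for the measure $(|w-1|\,\pz)\otimes\pt$,
\[
W_p(\pz,\pt)\le\Delta_1^{1/p}\,|\pt|^{(p)}_{\theta_0}
+\Bigl(\E_{\pz}\bigl(|w-1|\,d(\theta_0,\cdot)^p\bigr)\Bigr)^{1/p}.
\]
Apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

For $p=1$ this is \eqref{eq:global}. Up to a factor depending on $p$, the corollary could also be obtained from inequalities (5) and (6) of \cite{HRS20} and the bound of $W_p$ by a weighted total variation distance \cite[Theorem~6.15]{Vi09}.

\begin{remark}
The same coupling gives the other two estimates of \cite{HRS20}. For \eqref{eq:old-tv} take $k(x,y)=|f(x)-f(y)|\le2$. For \eqref{eq:old-local} take $k=d$ in \eqref{eq:cost}, and use $(b-a)_+\le(1-a)_++(b-1)_+$ and symmetry. Since $\E_{\pz}(w)\ge1-\Delta_2\ge\varepsilon$, we get for every $\theta_0$
\[
W(\pz,\pt)\le\frac1\varepsilon\iint d(x,y)\,|w(x)-1|\;\pz(\dint x)\,\pz(\dint y)
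\le\frac2\varepsilon\,\Delta_2\,|\pz|^{(2)}_{\theta_0}.
\]
\end{remark}

\section{A two-point model -- illustrative examples}\label{sec:example}

Let $\Theta=[0,1]$ carry its usual metric. For $s,t\in(0,1)$ choose
\[
\mu=(1-s)\delta_0+s\delta_1,\qquad\Phi=0,\qquad Z=1,\qquad\wt Z(\theta)=t^{-\theta}.
\]
Then $w(0)=1$, $w(1)=t$, $\pz=\mu$ and $\pt=(1-q)\delta_0+q\delta_1$, where $q:=st/(1-s+st)<s$. Consequently,
\begin{align*}
\Vert\pz-\pt\Vert_{\rm tv}&=2(s-q), & \Delta_1&=s(1-t), & |\pt|^{(1)}&=\min\{q,1-q\},\\
W_p(\pz,\pt)&=(s-q)^{1/p}, & \Delta_2&=\sqrt{s}\,(1-t), & |\pz|^{(2)}&=\sqrt{s(1-s)}.
\end{align*}

\subsection{Necessity of a common base point}\label{sec:counter}

Take $s=9/10$ and $t=1/81$, so that $q=1/10$ and $W(\pz,\pt)=4/5$. Since $\Delta_1\le\Delta_2<1$, both upper bounds in \eqref{eq:old-global} are smaller than
\[
|\pt|^{(1)}+|\pz|^{(2)}=\frac1{10}+\frac3{10}=\frac25 .
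\]
Hence \eqref{eq:old-global} is false. Each measure is concentrated, but the two are concentrated at different points. With $\theta_0=1$ and $R=|\pt|^{(1)}$, the right-hand side of the Wasserstein bound in Remark~\ref{rem:random} equals $\Delta_1/10<4/5$, so the base point matters there too.

Assuming that $\Delta_2$ is small does not rescue \eqref{eq:old-global}. For any fixed $s$ we have $\Delta_2<\sqrt s$, and as $t\to0$ the distance $W(\pz,\pt)$ tends to $s$, whereas both bounds tend to $s\sqrt{1-s}$.

\subsection{Optimality of the constants}

Fix $s$ and let $t\to0$, so that $q\to0$. Both sides of the inequality in Theorem~\ref{thm:tv} tend to $2s$. With $\theta_0=0$, both sides of the inequality in Corollary~\ref{cor:wp} tend to $s^{1/p}$, and the case $p=1$ covers \eqref{eq:global}. Both sides of \eqref{eq:local} tend to $s$. Thus none of these bounds can be multiplied by a constant smaller than one.

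In particular, the choice $s=(1-\varepsilon)^2$ shows that $1/\sqrt{\varepsilon(2-\varepsilon)}$ is the best constant in \eqref{eq:old-local}. Together with \eqref{eq:local}, it shows that this number is also the smallest factor by which the bounds in \eqref{eq:old-global}, with their separate infima, must be multiplied to hold whenever $\Delta_2\le1-\varepsilon$.

\section{Conclusion}

Once test functions are centered under the perturbed distribution, the stability estimates for doubly-intractable distributions follow from identity \eqref{eq:key} and the Cauchy--Schwarz inequality. This recovers the total variation theorem of \cite{HRS20}, gives the global Wasserstein estimate in its correct form, and makes the local one sharp.

The proofs use only that one measure is proportional to $w$ times the other. They therefore apply unchanged to any two posteriors with a common prior and positive likelihoods, with $w$ the ratio of the likelihoods.

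\end{document}
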